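# Sequential Channel Discrimination Needs Either Zero or Θ(log 1/δ) Qubits of Memory When Both Max-Divergences Are Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hirche and Tomamichel showed that sequential tests between two quantum channels attain the measured relative entropies without quantum memory, and approach the regularized relative entropies with unlimited memory. We determine how much memory this improvement costs, for every pair of finite-dimensional channels whose max-divergences are finite in both directions. The experimenter may use arbitrary adaptive instruments, unlimited classical storage and unlimited workspace within a round, but carries only a $d$-dimensional quantum system from one channel use to the next. We prove that, unless the memoryless exponent is already optimal, every such strategy misses the regularized relative entropy by at least $cd^{-k}$, where $c,k>0$ depend on the channels. This holds under both the expectation and the probabilistic constraint, with an exponential strong converse. We also construct strategies whose gap is $O(d^{-1/114})$. The number of qubits needed to come within $\delta$ of both optimal exponents is therefore either zero or $\Theta(\log(1/\delta))$.

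## 1 Introduction

A sequential test decides from its data when to stop. Since Wald [2], this freedom has been known to remove the trade-off between the two error exponents of a binary test. The same happens for quantum states [3, 4] and quantum channels [1]. In the quantum setting, however, the exponents depend on how much quantum information the experimenter can store.

Li, Hirche and Tomamichel [1] solved two extreme cases for channels with finite max-divergences in both directions. If every output is measured at once, the exponents are the measured channel relative entropies $D_{\mathcal M}$. If arbitrarily long blocks are processed jointly, the exponents approach the regularized relative entropies $D^\infty$. They also introduced a third model, in which a quantum instrument passes a residual state to the next round. In this model a small memory can stay coherent forever, so the limitations of finite blocks need not apply to it. One might hope to attain $D^\infty$ with a fixed memory, or with a gap exponentially small in its dimension.

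In this work we rule out both possibilities for all channel pairs satisfying the assumption of [1], except when no memory is needed at all. If $D_{\mathcal M}<D^\infty$, a memory of dimension $d$ loses at least an inverse polynomial in $d$. We also show that an inverse polynomial loss is achievable. The two powers of $d$ that we obtain are different, so the cost in qubits is determined up to a constant factor. Neither bound requires the channels to have full Choi rank or an additive relative entropy.

The converse compares every round of a strategy with one fixed holomorphic family of operators on the channel's environment. In a nearly optimal round, either the environment lies close to a fixed subspace on which a memoryless test does equally well, or a certain fidelity of the memory increases. That fidelity is at most one. With only $d$ levels in the memory, its increments cannot be too small.

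**Previous Results.** The relative entropy of channels is not additive, and its regularization is the optimal exponent even for adaptive strategies [5]. The corresponding strong converse was proved in 2026 [6, 7, 8]. Combined with [1, Section 4], this settles the conjecture of [1] that instruments with unlimited memory do not exceed $D^\infty$. We use an approximation theorem of Gao, Ji and Liu [6], stated below.

The closest earlier result is the finite-attainment dichotomy of Xu and Fang [9]. They show that $D^\infty$ is attained either by the relative entropy of one use or by no finite block, and that in the second case accuracy $\delta$ needs blocks of length $\Omega(1/\delta)$. This does not constrain a memory that is never reset. Bounded memory has been studied for a fixed number of uses in [10, 11]. When a max-divergence is infinite, even one qubit can make the error doubly exponentially small [12].

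Several ideas in our proofs have precedents. Optimizing an operator on the environment goes back to Fujiwara and Imai [13]. Complex interpolation is used for quantum divergences in [14, 15]. The fidelity argument is in the spirit of the limits on finite reference frames in [16, 17, 18], and the register in our achievability proof resembles Åberg's energy ladder [19].

**Outline.** Section 2 defines the model. Section 3 states the main theorem, develops bounds for a single round, and proves achievability. Section 4 proves the converse for general strategies.

## 2 Problem Formulation

### 2.1 Notation

Quantum systems are finite dimensional and logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the vector or operator norm, $\|\cdot\|_1$ for the trace norm, and $\operatorname{Re}Z=(Z+Z^*)/2$. Identity factors are omitted, and any input vector may include an idle reference system. Constants in $O(\cdot)$ depend only on the two channels.

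Let $\Sigma=\{z:0<\operatorname{Re}z<1/2\}$. A bounded harmonic function on $\Sigma$ has boundary values almost everywhere and is their Poisson integral. A bounded holomorphic function that vanishes almost everywhere on one boundary line is zero. For a harmonic function $v\ge0$ on $\Sigma$ we use three standard facts.

- **(H1)** On $(0,1/2)$, the function $v(x)/\tan\pi x$ is non-increasing and $v(x)\tan\pi x$ is non-decreasing. This is Harnack's inequality, since $\tan\pi z$ maps $\Sigma$ conformally onto a half-plane.
- **(H2)** On each compact $\mathcal Z\subset\Sigma$, we have $v\le C_{\mathcal Z}\,v(1/4)$.
- **(H3)** If $v$ is bounded, then $\int\nu(t)\,v(\tfrac12+it)\,dt\le2v(1/4)$. Here $\nu(t)=2/\cosh(2\pi t)$ is a probability density.

### 2.2 The Sequential Problem with Bounded Memory

The hypotheses $H_0$ and $H_1$ state that an unknown channel from $A$ to $B$ is $\mathcal N_0$ or $\mathcal N_1$, where $\mathcal N_0\ne\mathcal N_1$.

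A *strategy with memory $d$* keeps a register $Q=\mathbb C^d$, initially in a pure state, and a classical record $h$. In each round the experimenter does the following.

1. Apply an isometry $J_h:Q\to RA$, where $R$ may be arbitrarily large.
2. Send $A$ through the channel.
3. Apply an instrument with finitely many Kraus operators $M_{h,o}:RB\to Q$, and append the outcome $o$ to the record.
4. Based on the record, accept a hypothesis or continue.

Using isometries and one Kraus operator per outcome loses no generality, because other operations can be dilated and extra outcomes ignored. Independent classical randomness is also allowed. The case $d=1$ is the model of [1, Theorem 3.1]. An instrument strategy of [1, Section 4] whose references have dimension at most $r$ has memory $r|A|$.

Let $\mathbb P_i$ and $\mathbb E_i$ refer to $H_i$. For a sequence of strategies with stopping times $T_n$, let $\alpha_n=\mathbb P_0(\text{accept }H_1)$ and $\beta_n=\mathbb P_1(\text{accept }H_0)$. The sequence achieves a pair of *positive* numbers $(R_0,R_1)$ if

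$$\liminf_n\tfrac1n\log\tfrac1{\alpha_n}\ge R_0,\qquad\liminf_n\tfrac1n\log\tfrac1{\beta_n}\ge R_1 .$$

As in [1], the *expectation constraint* is $\limsup_n(\max_i\mathbb E_iT_n-n)\le0$, and the *probabilistic constraint* is $\limsup_n\max_i\mathbb P_i(T_n>n)<\varepsilon$. We write $\mathcal A_{\rm E}^{[d]}$ and $\mathcal A_{\rm P}^{[d]}(\varepsilon)$ for the closures of the sets of pairs achievable with memory $d$.

### 2.3 Information Quantities

The measured relative entropy $D_{\mathcal M}(\mathcal N_0\|\mathcal N_1)$ is the largest classical relative entropy obtainable from one use, with any reference and any measurement. By the Hiai–Petz theorem [20], as in the proof of [1, Theorem 3.2], the regularized relative entropy satisfies

$$D^\infty(\mathcal N_0\|\mathcal N_1)=\lim_{L\to\infty}\tfrac1LD_{\mathcal M}(\mathcal N_0^{\otimes L}\|\mathcal N_1^{\otimes L}).\tag{1}$$

Put $D_i^{\mathcal M}=D_{\mathcal M}(\mathcal N_i\|\mathcal N_{1-i})$ and $D_i^\infty=D^\infty(\mathcal N_i\|\mathcal N_{1-i})$. In proofs we abbreviate $D_*=D_0^\infty$. Throughout we assume

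$$K:=\max_{i=0,1}D_{\max}(\mathcal N_i\|\mathcal N_{1-i})<\infty .\tag{2}$$

Thus $e^K\mathcal N_i-\mathcal N_{1-i}$ is completely positive, and any log-likelihood ratio obtained from $L$ uses lies in $[-LK,LK]$.

Assumption (2) also says that the two channels have the same Kraus span. Fix a minimal Stinespring isometry $V_1:A\to BE$ of $\mathcal N_1$. Then $\mathcal N_0$ has a Stinespring isometry

$$V_0=\Lambda V_1,\qquad\Lambda\text{ an invertible operator on }E .$$

By minimality, $Z\mapsto\|ZV_1\|$ is a norm on the operators on $E$.

**Theorem 2.1** (Gao, Ji and Liu [6, Theorem 2.2]). *For every $r>D_*$ there are $B_0,\theta>0$ and, for all large $n$, operators $\Lambda_n$ on $E^{\otimes n}$ such that*

$$\|\Lambda_n\|\le e^{nr/2},\qquad\|V_0^{\otimes n}-\Lambda_nV_1^{\otimes n}\|\le B_0e^{-\theta n}.$$

## 3 Main Results

### 3.1 Error Exponents for Strategies with Bounded Memory

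**Theorem 3.1.** *Let $\mathcal N_0\neq\mathcal N_1$ satisfy (2). There are constants $c,k,C>0$, depending only on the channels, such that the following hold for every $d\ge1$. Here $\mathcal A^{[d]}$ is $\mathcal A_{\rm E}^{[d]}$, or $\mathcal A_{\rm P}^{[d]}(\varepsilon)$ for any $0<\varepsilon<1$.*

*(a) If $D_i^{\mathcal M}<D_i^\infty$, then every $(R_0,R_1)\in\mathcal A^{[d]}$ satisfies*
$$R_{1-i}\le D_i^\infty-c\,d^{-k}.$$

*(b) The region $\mathcal A^{[d]}$ contains every pair with $0<R_{1-i}<D_i^\infty-C\,d^{-1/114}$ for $i=0,1$.*

We have not tried to optimize the number 114. Let $q(\delta)$ be the least integer $q\ge0$ such that $(D_1^\infty-\delta,D_0^\infty-\delta)\in\mathcal A^{[2^q]}$. Theorem 3.1 and [1, Theorem 3.1] give the following.

**Corollary 3.2.** *Under (2), exactly one of the following holds.*

1. *$D_i^{\mathcal M}=D_i^\infty$ for both $i$, and $q(\delta)=0$ for all small $\delta$.*
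2. *No finite memory attains $(D_1^\infty,D_0^\infty)$, and as $\delta\to0$,*
$$\tfrac1k\log_2\tfrac1\delta-O(1)\le q(\delta)\le114\log_2\tfrac1\delta+O(1).$$

**Example 3.3.** Classical channels fall under the first case. Every pair satisfying (2) whose relative entropy is not additive falls under the second.

The second case also contains the qubit channels $\mathcal N_i(\rho)=p_i\rho+(1-p_i)U\rho U^*$, with distinct $p_0,p_1\in(0,1)$, $U=\operatorname{diag}(1,e^{i\vartheta})$ and $0<\vartheta<\pi$. Indeed, a pure input $\phi$ is never orthogonal to $U\phi$. The two outputs are therefore either equal, or non-commuting with a common support. For such non-commuting states, the measured relative entropy is strictly below the relative entropy [21]. Apply this to a pure input attaining $D_i^{\mathcal M}$.

### 3.2 Bounds for a Single Round

We first turn Theorem 2.1 into a statement about one copy of the environment. We use it only as a tool; see [9] for the computation of $D^\infty$.

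**Lemma 3.4.** *There is a bounded holomorphic function $G$ on $\Sigma$, with values in the operators on $E$, such that*

$$\|G(iu)V_1\|\le1,\qquad\|G(\tfrac12+iu)\|\le1\qquad\text{for almost every }u\in\mathbb R,\tag{3}$$

$$\operatorname{Re}V_0^*G(x)V_1\ge1-D_*\frac{\tan\pi x}{\pi}\qquad\text{for }0<x<\tfrac12 .\tag{4}$$

*Moreover, $\|G(x)-\Lambda\|=O(\sqrt x)$ as $x\to0$.*

*Proof.* Let $\|\Lambda\|_{[x]}$ be the complex interpolation norm between $\|ZV_1\|$ and $\|Z\|$. It is the infimum of $\max\{\sup_u\|G(iu)V_1\|,\sup_u\|G(\frac12+iu)\|\}$ over bounded holomorphic $G$, continuous on $\overline\Sigma$, with $G(x)=\Lambda$.

In finite dimension, the dual of an interpolation norm is the interpolation of the dual norms [22, Corollary 4.5.2]. So for $0<a<\|\Lambda\|_{[x]}$ there is a bounded holomorphic family of linear functionals $\varphi(z)$ with $\varphi(x)[\Lambda]\ge a$, whose dual norms on the respective boundary lines are at most one.

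By Hahn–Banach, on the left line $\varphi$ has the form $Z\mapsto\operatorname{Tr}[YZV_1]$ with $\|Y\|_1\le1$. On the right line it has the form $Z\mapsto\operatorname{Tr}[YZ]$ with $\|Y\|_1\le1$. Trace norms multiply under tensor products, so the three-lines theorem gives

$$|\varphi(x)^{\otimes n}[Z]|\le\|ZV_1^{\otimes n}\|^{1-2x}\|Z\|^{2x}$$

for every operator $Z$ on $E^{\otimes n}$. Apply this to $\Lambda_n$ and to $\Lambda^{\otimes n}-\Lambda_n$:

$$a^n\le(1+B_0e^{-\theta n})^{1-2x}e^{nxr}+(B_0e^{-\theta n})^{1-2x}\big(\|\Lambda\|^n+e^{nr/2}\big)^{2x}.$$

For small $x$, the last term tends to zero as $n\to\infty$. Hence $\|\Lambda\|_{[x]}\le e^{xr}$ for every $r>D_*$ and all sufficiently small $x$.

We can therefore choose $r_m\downarrow D_*$, $x_m\downarrow0$ and functions $G_m$ satisfying (3) with $G_m(x_m)=e^{-x_mr_m}\Lambda$. They obey $\|G_m(z)V_1\|\le1$ throughout $\Sigma$. For a unit vector $\phi$, the function $1-\operatorname{Re}\langle V_0\phi,G_m(z)V_1\phi\rangle$ is thus nonnegative and harmonic, and it is at most $x_mr_m$ at $x_m$. By (H1), it is at most $r_m\tan(\pi x)/\pi$ at every $x\ge x_m$.

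The $G_m$ are uniformly bounded. Pass to a subsequence whose boundary values converge weak-\*. The Poisson integrals then converge locally uniformly to a holomorphic $G$ satisfying (3) and (4). Finally, $\|G(x)V_1-V_0\|^2\le2D_*\tan(\pi x)/\pi$, which gives the last claim. ∎

Fix such a function $G$ for the rest of the paper.

A *weighted round* consists of isometries $J:\mathcal H\to RA$ and $J':RB\to\mathcal H'$, together with positive definite operators $X$ on $\mathcal H$ and $X'$ on $\mathcal H'$, such that

$$W_1^*X'W_1\le X,\qquad\text{where }W_i=J'V_iJ .$$

One may think of $X'$ as a payoff, and of $X$ as a bound on its expectation under $H_1$ one round earlier. Define

$$\Phi(z)=X'^{\,z}W_1X^{-z},\qquad S(z)=\Lambda\Phi(z)=X'^{\,z}W_0X^{-z},\qquad F(z)=G(z)\Phi(z).$$

Checking the two boundary lines shows that, on the whole strip,

$$\|\Phi(z)\|\le1,\qquad\|F(z)\|\le1,\qquad\|S(z)\|\le\|\Lambda\|.$$

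Also, $S(iu)$ is an isometry, and $\|S(x+iu)\|=\|S(x)\|$.

The operators $S$ compose along a strategy. Consider $n$ consecutive rounds with weights $X_{j-1}=W_{1,j}^*X_jW_{1,j}$. Let $\Psi_j$ be the state vector under $H_0$ after $j$ rounds, including all environments, and let $\phi_j=X_j^x\Psi_j/\|X_j^x\Psi_j\|$. Then $S_j(x)\phi_{j-1}=s_j\phi_j$ with $s_j>0$. By Jensen's inequality, for $0<x<1/2$,

$$\prod_{j=1}^ns_j^2=\frac{\mathbb E_0[X_n^{2x}]}{\langle\Psi_0,X_0^{2x}\Psi_0\rangle}\ge\frac{\mathbb E_0[X_n^{2x}]}{(\mathbb E_1[X_n])^{2x}}.\tag{5}$$

**Lemma 3.5.** *There are $c_1,x_0>0$ such that, for $0<x\le x_0$, every weighted round and unit vector $\phi$ satisfy*

$$\frac1x\log\|S(x)\phi\|\le D_*+c_1\sqrt x-\frac{1-\|F(x)\phi\|^2}{4x}.$$

*Proof.* Let $\Omega=(G(x)\Lambda^{-1})^*G(x)\Lambda^{-1}$ and $\eta=\|\Omega-1\|=O(\sqrt x)$. Choose $x_0$ so that $\eta<1$. Since $1+\eta-\Omega\ge0$, the function

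$$g(z)=\langle S(z)\phi,(1+\eta-\Omega)S(z)\phi\rangle$$

is bounded and subharmonic. On the left line, (4) gives

$$g(iu)=1+\eta-\|G(x)W_1X^{-iu}\phi\|^2\le\eta+2xD_*+O(x^3).$$

On the right line, whose harmonic measure from $x$ is $2x$, we have $g\le2\eta\|\Lambda\|^2$. Therefore

$$(1+\eta)\|S(x)\phi\|^2-\|F(x)\phi\|^2=g(x)\le\eta+2xD_*+O(x^{3/2}).$$

Since $1\le1+\eta\le2$, it follows that

$$\|S(x)\phi\|^2-1\le2xD_*+O(x^{3/2})-\tfrac12\big(1-\|F(x)\phi\|^2\big).$$

Now use $\log s\le s-1$. ∎

The next lemma converts a weighted round into an actual experiment. For $b>0$ let

$$\mu_b(u)=\frac{2\sin^2(bu/2)}{\pi bu^2}.$$

This probability density has Fourier transform $(1-|s|/b)_+$, and its mass outside $[-U,U]$ is at most $2/(bU)$.

**Lemma 3.6.** *Fix a weighted round, a unit vector $\phi$, $b>0$ and $0<x\le1/4$.*

*(i) For some interval of length $b$, the normalized projection $\chi$ of $\phi$ onto the corresponding spectral subspace of $\log X$ satisfies*
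$$\|S(x)\chi\|^2\ge\int\mu_b(u)\|S(x+iu)\phi\|^2du .$$

*(ii) For every $L\ge1$ there is a unit vector of the form $f(\sum_{j=1}^L\log X_{(j)})\,\phi^{\otimes L}$, where $X_{(j)}$ acts on the $j$th copy, with the following property. Run $L$ copies of the round on it and measure $X'$ on each output. The resulting distributions satisfy*

$$D(P_0\|P_1)\ge\frac1{2x}\log\int\mu_b(u)\|S(x+iu)\phi\|^{2L}du-b-2xL^2K^2 .$$

*Proof.* Let $\Pi_\lambda$ be the spectral projection of $\log X$ for $[\lambda-b,\lambda]$. Comparing matrix entries gives

$$\frac1b\int\Pi_\lambda|\phi\rangle\langle\phi|\Pi_\lambda\,d\lambda=\int\mu_b(u)X^{-iu}|\phi\rangle\langle\phi|X^{iu}du .$$

Take the trace against $S(x)^*S(x)$. Some $\lambda$ attains at least the average, which proves (i).

For (ii), apply (i) to the $L$-fold tensor power of the round, and use the input proportional to $(X^{\otimes L})^{-x}\chi$. Let $w$ be the product of the measured eigenvalues. Then

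$$\mathbb E_1w\le e^\lambda,\qquad\mathbb E_0w^{2x}\ge e^{2x(\lambda-b)}\|S(x)^{\otimes L}\chi\|^2 .$$

Hölder's inequality gives $\mathbb E_0w^{2x}\le(e^{D_\alpha(P_0\|P_1)}\mathbb E_1w)^{2x}$, where $D_\alpha$ is the classical Rényi divergence of order $\alpha=1/(1-2x)\le1+4x$. Hoeffding's lemma and (2) give $D_\alpha(P_0\|P_1)\le D(P_0\|P_1)+2xL^2K^2$. Combining these proves (ii). ∎

### 3.3 Achievability

*Proof of Theorem 3.1(b).* Let $\delta$ be small with $1/\delta$ an integer, and put

$$\gamma=\delta^9,\qquad y=\delta^{18},\qquad x=\delta^{22},\qquad L=\delta^{-21}.$$

We construct an $L$-use experiment with memory at most $3\delta^{-114}$ and relative entropy at least $L(D_*-O(\delta))$.

By (1), there is a block experiment of some length $n$ whose relative entropy is at least $n(D_*-\gamma)$. Regard its channel uses as consecutive rounds, and let $X_n$ be its likelihood ratio, set to one on impossible outcomes. Then $\mathbb E_1X_n=1$, and Jensen's inequality gives $\mathbb E_0X_n^{2x}\ge e^{2xn(D_*-\gamma)}$. By (5), some weighted round and unit vector satisfy $\|S(x)\phi\|\ge e^{x(D_*-\gamma)}$. We may take $\mathcal H=RA$, $\mathcal H'=RB$ and $J,J'$ trivial, absorbing idle systems into $R$.

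We next reduce the number of eigenvalues of $X$ that matter. Cauchy's estimate gives $\|S(x+iu)-S(x)\|\le\|\Lambda\||u|/x$. Apply Lemma 3.6(i) with width $x^{-3}\gamma^{-2}$, and split the integral at $|u|=x^2\gamma$. Each part loses $O(x\gamma)$, so the resulting $\chi$ satisfies $\|S(x)\chi\|\ge e^{x(D_*-O(\gamma))}$.

Round the eigenvalues of $\log X$ up to the lattice $\gamma\mathbb Z$, obtaining $\tilde X\ge X$. Replace $\chi$ by the normalization of $\tilde X^xX^{-x}\chi$. This loses a factor of at most $e^{x\gamma}$. After renaming, we have a weighted round with

$$\|S(x)\phi\|\ge e^{x(D_*-O(\gamma))},$$

where $\phi$ involves at most $m_0=\delta^{-93}+2$ consecutive lattice values of $\log X$.

Put $D_y=D_*+c_1\sqrt y=D_*+c_1\gamma$ and $\psi=S(x)\phi/\|S(x)\phi\|$. By Lemma 3.5 and the maximum principle, the harmonic function

$$v(z)=1-\operatorname{Re}\big(e^{-zD_y}\langle\psi,S(z)\phi\rangle\big)$$

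is nonnegative on $0<\operatorname{Re}z<y$. It satisfies $v(x)=O(x\gamma)$. Rescale this strip to $\Sigma$ and apply (H1), (H2) and (H1) along the path $x\to y/2\to y/2+iu\to x+iu$. For $|u|\le y$ this gives

$$v(x+iu)=O\big((y/x)^2x\gamma\big)=O(\delta^2/L).$$

Hence $\|S(x+iu)\phi\|^{2L}\ge e^{2xLD_*}(1-O(\delta^2))$ for these $u$. Take $b=\delta L$. The mass of $\mu_b$ outside $[-y,y]$ is at most $2\delta^2$. Since $xL=\delta$, Lemma 3.6(ii) yields

$$D(P_0\|P_1)\ge LD_*-O(\delta^2/x)-\delta L-2\delta LK^2=L(D_*-O(\delta)).$$

It remains to count the memory. Across any cut between consecutive uses, group the input vector according to the partial sum of the $\log X_{(j)}$ on the left. This shows that its Schmidt rank is at most $Lm_0\le3\delta^{-114}$. Successive Schmidt decompositions therefore generate it by isometries $Q\to QRA$ with $|Q|\le3\delta^{-114}$ [23]. Each emitted pair $RA$ is used and measured within its own round.

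Exchanging the channels gives a second experiment, with rate $D_1^\infty-O(\delta)$ in the other direction. Call the two experiments $0$ and $1$. Fix positive $R_{1-i}$ below the rate of experiment $i$, and a sufficiently small $\eta>0$. A *trial* has two stages.

1. Repeat experiment $0$ for $\lfloor\sqrt n\rfloor$ blocks and form a maximum likelihood guess $i$.
2. Repeat experiment $i$ for $\lfloor(1-\eta)n/L\rfloor$ blocks. Accept $H_i$ if the log-likelihood ratio of these blocks in favor of $H_i$ is at least $nR_{1-i}$. Otherwise start a new trial.

Under $H_i$, a trial accepts $H_i$ with probability $1-o(1)$, by the law of large numbers. It accepts $H_{1-i}$ with probability at most $e^{-nR_i}$, by Markov's inequality. Its length is eventually at most $(1-\eta/2)n$. The test therefore achieves $(R_0,R_1)$ under both constraints.

For large $d$, take $1/\delta=\lfloor(d/3)^{1/114}\rfloor$. Enlarging $C$ makes the statement vacuous for the remaining $d$. ∎

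**Remark 3.7.** The $m_0$ spectral components of $\phi$ are supported on a subspace of $R$ of dimension at most $m_0|A|$. Compressing the measurement to this subspace shows that the order $\Theta(\log(1/\delta))$ is unchanged if the reference used within a round is also counted.

## 4 Converse for General Discrimination Strategies

We prove an exponential strong converse, which covers both constraints at once.

**Proposition 4.1.** *Assume (2) and $D_0^{\mathcal M}<D_0^\infty$. There are $c,c',k>0$, depending only on the channels, with the following property. Let $d\ge1$, $\delta=cd^{-k}$ and $n\ge1/\delta$. For every strategy with memory $d$ and every event $\mathcal E$ determined by its first $n$ rounds,*

$$\mathbb P_0(\mathcal E)\le\Big(e^{n(D_0^\infty-\delta)}\,\mathbb P_1(\mathcal E)\Big)^{c'\delta^2}.\tag{6}$$

*Proof of Theorem 3.1(a).* By symmetry take $i=0$. Fix $\eta>0$ and let $n'=\lceil(1+\eta)n\rceil$. Under either constraint, $\liminf_n\mathbb P_0(T_n\le n')>0$. For the expectation constraint this follows from Markov's inequality.

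Since $\alpha_n\to0$, the event of accepting $H_0$ by time $n'$ has $\mathbb P_0$-probability bounded away from zero. Its $\mathbb P_1$-probability is at most $\beta_n$. So (6) gives $R_1\le(1+\eta)(D_0^\infty-\delta)$. Let $\eta\to0$. ∎

*Proof of Proposition 4.1.* Let $0<\delta<1$, to be fixed at the end. Put $x=c'\delta^2/2$, where $c'$ is small enough that $x\le\min\{x_0,1/4\}$ and $\max\{1,c_1\}\sqrt x\le\delta$. Write $G_t=G(\frac12+it)$.

For a weighted round and a unit vector $\phi$, define its *output* $\psi$ and its *loss* $\ell$ by

$$\psi=\frac{S(x)\phi}{\|S(x)\phi\|},\qquad\ell=D_*+2\delta-\frac1x\log\|S(x)\phi\| .$$

By Lemma 3.5, $\ell\ge\delta$ and $1-\|F(x)\phi\|^2\le4x\ell$.

**Step 1: A small loss determines the round on the whole strip.** We claim that

$$\int\nu(t)\,\big\|\Phi(\tfrac12+it)\phi-G_t^*\psi\big\|^2dt=O(\ell),\tag{7}$$

$$\sup_{z\in\mathcal Z}\|F(z)\phi-\psi\|^2=O(C_{\mathcal Z}\ell)\qquad\text{for compact }\mathcal Z\subset\Sigma .\tag{8}$$

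Let $\psi'$ be the normalization of $F(x)\phi=G(x)\Lambda^{-1}S(x)\phi$. Lemma 3.4 gives $\|\psi'-\psi\|^2=O(x)=O(\ell)$. The function $v(z)=1-\operatorname{Re}\langle\psi',F(z)\phi\rangle$ is bounded, nonnegative and harmonic, with $v(x)\le4x\ell$. By (H1), $v(1/4)=O(\ell)$.

Since $\Phi$, $F$ and $G_t$ are contractions,

$$\|F(z)\phi-\psi'\|^2\le2v(z),\qquad\|\Phi(\tfrac12+it)\phi-G_t^*\psi'\|^2\le2v(\tfrac12+it).$$

Now (H2) and (H3) give (8) and (7).

**Step 2: A distinguished subspace of the environment.** Everything in this step depends only on $G$. Let

$$E_{\rm iso}=\{\xi\in E:G_tG_t^*\xi=\xi\text{ for a.e. }t\}=\ker\int\nu(t)(1-G_tG_t^*)\,dt .$$

Let $E_*$ consist of those $\xi\in E_{\rm iso}$ such that, for every real $\tau$, some $\xi'\in E_{\rm iso}$ satisfies

$$G_{t+\tau}^*\xi=G_t^*\xi'\qquad\text{for a.e. }t .\tag{9}$$

Denote the orthogonal projections onto these subspaces by $\Pi_{\rm iso}$ and $\Pi_*$. Define

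$$U_\tau=\int\nu(t)\,G_tG_{t+\tau}^*\,dt,\qquad\Gamma_\tau=(1-U_\tau^*U_\tau)^{1/2}.$$

Each $U_\tau$ is a contraction, and it depends continuously on $\tau$.

In (9) we necessarily have $\xi'=U_\tau\xi$ and $\|\xi'\|=\|\xi\|$. Also $\xi'\in E_*$, because translates of a translate are translates. Hence $U_\tau$ restricts to a continuous unitary group $e^{i\tau H}$ on $E_*$.

By (9), the function $t\mapsto G_t^*e^{-itH}$ on $E_*$ is almost everywhere invariant under each translation. It thus equals a constant map $J_*:E_*\to E$ almost everywhere. Then $G_tJ_*e^{itH}\xi=\xi$ for $\xi\in E_*$, and boundary uniqueness gives $G(z)J_*e^{(z-1/2)H}\xi=\xi$ on $\Sigma$. Letting $z\to0$ along the real axis shows that $J_*e^{-H/2}\xi=\Lambda^{-1}\xi$. We conclude that

$$G(z)\Lambda^{-1}e^{zH}\xi=\xi\qquad(\xi\in E_*,\ z\in\Sigma).\tag{10}$$

We also need a way to detect distance from $E_*$. We claim that there is an entire function $\Xi(\tau)=\sum_m\tau^m\Xi_m$, whose values are linear maps from $E$ to a Hilbert space, such that

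$$\bigcap_m\ker\Xi_m=E_*,\qquad\|\Xi(\tau)\xi\|=O(\|\Gamma_\tau\xi\|)\quad\text{for real }|\tau|\le1 .\tag{11}$$

For bounded measurable $g:\mathbb R\to E$, put $(\mathcal Bg)(s)=\int e^{-(t-s)^2}g(t)\,dt$, regarded as an element of $L^2([0,1];E)$. Cauchy–Schwarz gives $\|\mathcal Bg\|^2=O(\int\nu\|g\|^2)$. The map $\mathcal B$ is injective, by analytic continuation in $s$ and uniqueness of the Fourier transform of $e^{-t^2}g(t)$.

Let $\Pi^\perp$ project onto the orthogonal complement of the finite-dimensional space $\{\mathcal B[t\mapsto G_t^*\xi']:\xi'\in E_{\rm iso}\}$. Set

$$\Xi(\tau)\xi=\Big((1-\Pi_{\rm iso})\xi,\ \ \Pi^\perp\mathcal B[t\mapsto G_{t+\tau}^*\xi]\Big).$$

Moving the shift into the Gaussian kernel shows that $\Xi$ extends to an entire function. Injectivity of $\mathcal B$ gives the first assertion of (11).

For the second, take any $\xi\in E$ and put $\xi'=U_\tau\xi$. Expanding the first square below gives the identity

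$$\|\Gamma_\tau\xi\|^2=\int\nu(t)\Big[\|G_{t+\tau}^*\xi-G_t^*\xi'\|^2+\big(\|\xi\|^2-\|G_{t+\tau}^*\xi\|^2\big)+\big(\|\xi'\|^2-\|G_t^*\xi'\|^2\big)\Big]dt .$$

All three terms are nonnegative. Shifting $\nu$ by at most one changes it by a bounded factor. The last two terms therefore show that $\|(1-\Pi_{\rm iso})\xi\|$ and $\|(1-\Pi_{\rm iso})\xi'\|$ are $O(\|\Gamma_\tau\xi\|)$. Finally, the second component of $\Xi(\tau)\xi$ equals

$$\Pi^\perp\mathcal B\big[t\mapsto G_{t+\tau}^*\xi-G_t^*\xi'+G_t^*(1-\Pi_{\rm iso})\xi'\big],$$

which proves (11).

**Step 3: Near $E_*$, a memoryless test would be nearly optimal.** We claim that there is $\eta_0>0$, depending only on the channels, such that every weighted round and unit vector satisfy

$$\ell+\|(1-\Pi_*)\psi\|^2\ge\eta_0 .\tag{12}$$

Let $\Delta=D_*-D_0^{\mathcal M}>0$. The function $\det G$ is not identically zero, because $G(x)\to\Lambda$ as $x\to0$. So we can fix $0<y\le1/4$, with $2yK^2\le\Delta/4$, such that $G$ is invertible on the entire line $\operatorname{Re}z=y$. Put

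$$g(u)=\|S(y+iu)\phi\|^2\in[0,\|\Lambda\|^2].$$

Lemma 3.6(ii), with $L=1$ and $b=\Delta/4$, produces a single-use experiment. Its relative entropy is at most $D_0^{\mathcal M}$, so

$$\int\mu_{\Delta/4}(u)\,g(u)\,du\le e^{2y(D_*-\Delta/2)}.\tag{13}$$

Suppose that (12) fails for some $\eta_0\le\min\{\Delta/4,y/2\}$. Then $\ell\le\Delta/4$ and $x\le\delta\le\ell\le y/2$.

The function $\log\|S(z)\phi\|$ is subharmonic and bounded above, and it vanishes on the imaginary axis. In the strip $0<\operatorname{Re}z<y$, the harmonic measure of the right line from $x$ is $(x/y)\,\omega_x(u)\,du$, where

$$\omega_x(u)=\frac{\sin(\pi x/y)}{2x\,(\cosh(\pi u/y)+\cos(\pi x/y))}\le\frac{\pi}{2y\cosh(\pi u/y)}$$

is a probability density. Subharmonicity and Jensen's inequality give

$$\int\omega_x(u)\,g(u)\,du\ge\exp\Big(\frac{2y}x\log\|S(x)\phi\|\Big)\ge e^{2y(D_*-\Delta/4)}.\tag{14}$$

Let $\kappa>0$ be the difference between the right sides of (14) and (13). Choose $U$, depending only on the channels, so that both densities have mass at most $\kappa/(8\|\Lambda\|^2)$ outside $[-U,U]$. By (10),

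$$G(z)\Lambda^{-1}\big(S(z)\phi-e^{zH}\Pi_*\psi\big)=F(z)\phi-\Pi_*\psi .$$

On the segment $z=y+iu$ with $|u|\le U$, the inverse of $G(z)$ is bounded, and by (8) the right side has norm $O(\sqrt{\eta_0})$. Since $H$ is Hermitian,

$$g(u)=\|e^{yH}\Pi_*\psi\|^2+O(\sqrt{\eta_0})\qquad(|u|\le U).$$

For small enough $\eta_0$, the oscillation of $g$ on $[-U,U]$ is at most $\kappa/4$. The left sides of (13) and (14) then differ by at most $3\kappa/4$, a contradiction. This proves (12).

**Step 4: A bounded potential.** Fix a strategy with memory $d$, for now without independent randomness. Pad it with dummy rounds so that it always runs for $n\ge1/\delta$ rounds. Let $\mathcal H_j$ be the tensor product of $Q$ with the space of records of length $j$. Round $j$ has the isometries

$$W_{i,j}=\sum_{h,o}|ho\rangle\langle h|\otimes M_{h,o}V_iJ_h ,$$

which are of the form $J'V_iJ$.

Let $w>0$ be any function of the final record. Put $X_n=\sum_hw(h)|h\rangle\langle h|$ and $X_{j-1}=W_{1,j}^*X_jW_{1,j}$. Each $X_j$ is block diagonal in the record, with positive definite blocks $X_{j,h}$ acting on $Q$.

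Take $\phi_j$ and $s_j$ as in (5). Then $\phi_j$ is the output of round $j$ on $\phi_{j-1}$. Call its loss $\ell_j$. We shall derive a contradiction, for a suitable $\delta$, from the assumption

$$\prod_js_j>e^{xn(D_*-\delta)},\qquad\text{that is,}\qquad\frac1n\sum_j\ell_j<3\delta .\tag{15}$$

Write $\phi_j=\sum_h|h\rangle\phi_{j,h}$ with $\phi_{j,h}\in Q\otimes E^{\otimes j}$, and define

$$Y_j(\tau)=\bigoplus_h\operatorname{Tr}_Q\big[X_{j,h}^{-i\tau}|\phi_{j,h}\rangle\langle\phi_{j,h}|\big],\qquad f_j(\tau)=\|Y_j(\tau)\|_1\in[0,1].$$

By Uhlmann's theorem, $f_j(\tau)$ is the average root fidelity between the conditional memory state of $\phi_j$ and its rotation by $X_{j,h}^{-i\tau}$. An operator on $E$, when applied to $\phi_j$ or $Y_j$, will always act on the most recent environment.

Fix $|\tau|\le1$. There is a record-controlled unitary $\mathcal O$ on the first $j-1$ environments such that

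$$f_{j-1}(\tau)=\langle\phi_{j-1},\mathcal OX_{j-1}^{-i\tau}\phi_{j-1}\rangle .$$

It passes through round $j$, since the new record contains the old one. Moreover, $X_j^{1/2}W_{1,j}X_{j-1}^{-1/2}$ is an isometry. Hence, for every real $t$,

$$f_{j-1}(\tau)=\Big\langle\Phi_j(\tfrac12+it)\phi_{j-1},\ \mathcal OX_j^{-i\tau}\,\Phi_j(\tfrac12+it+i\tau)\phi_{j-1}\Big\rangle .$$

Average this identity against $\nu(t)$ and apply (7) to both vectors. We obtain

$$f_{j-1}(\tau)\le\big|\langle\phi_j,\mathcal OX_j^{-i\tau}U_\tau\phi_j\rangle\big|+O(\sqrt{\ell_j})\le\|U_\tau Y_j(\tau)\|_1+O(\sqrt{\ell_j}).\tag{16}$$

For every operator $Y$,

$$\|U_\tau Y\|_1^2+\|\Gamma_\tau Y\|_1^2\le\|Y\|_1^2 .$$

Indeed, the column with entries $U_\tau$ and $\Gamma_\tau$ is an isometry. Pair its product with $Y$ against the row contractions $(A_1\cos\vartheta,\ A_2\sin\vartheta)$, and maximize over $\vartheta$ and contractions $A_1,A_2$.

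Together with (16) and $f_j\le1$, this gives

$$\|\Gamma_\tau Y_j(\tau)\|_1^2\le2\big(f_j(\tau)-f_{j-1}(\tau)\big)+O(\sqrt{\ell_j}).$$

The differences telescope when we sum over $j$. By (11), $\Xi(\tau)$ factors as a uniformly bounded map times $\Gamma_\tau$. Using (15), $n\ge1/\delta$ and Cauchy–Schwarz, we conclude that

$$\frac1n\sum_{j=1}^n\|\Xi(\tau)Y_j(\tau)\|_1=O(\delta^{1/4})\qquad\text{uniformly in }|\tau|\le1 .\tag{17}$$

**Step 5: The dimension of the memory.** This is the only step that uses $|Q|=d$. For a linear map $Z$ defined on $E$, introduce the seminorms

$$\mathsf n(Z)=\Big(\frac1n\sum_j\|Z\phi_j\|^2\Big)^{1/2},\qquad\mathsf m_\tau(Z)=\frac1n\sum_j\|ZY_j(\tau)\|_1 .$$

Cauchy–Schwarz gives $\mathsf m_\tau(Z)\le\mathsf n(Z)\le\|Z\|$. We claim a partial converse: for $0<\tau_0\le1$,

$$\mathsf n(Z)^2\le4d\,\|Z\|\sup_{\tau_0/(4d)\le|\tau|\le\tau_0}\mathsf m_\tau(Z).\tag{18}$$

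For fixed $j$ and $h$, consider

$$p(\tau)=\langle\phi_{j,h},Z^*ZX_{j,h}^{-i\tau}\phi_{j,h}\rangle=\sum_aq_ae^{-i\lambda_a\tau}.$$

The sum runs over the eigenvalues $\lambda_a$ of $\log X_{j,h}$, so it has at most $d$ terms. All $q_a$ are nonnegative, because $Z$ and $X_{j,h}$ act on different systems. Some $q_a$ is therefore at least $p(0)/d$.

Integrate $p(\tau)e^{i\lambda_a\tau}$ against $(1-|\tau|/\tau_0)_+$, whose Fourier transform is nonnegative. This gives

$$\int_{-\tau_0}^{\tau_0}|p(\tau)|\,d\tau\ge\tau_0\,p(0)/d .$$

Since $|p|\le p(0)$, the interval $|\tau|<\tau_0/(4d)$ contributes at most half of this lower bound. Also, $|p(\tau)|$ is at most $\|Z\|$ times the trace norm of block $h$ of $ZY_j(\tau)$. Summing over $h$ and averaging over $j$ proves (18).

We now bound the Taylor coefficients of $\Xi$ one at a time. Suppose that $\delta^{1/4}\le\eta\le1$ and $\mathsf n(\Xi_{m'})=O(\eta)$ for all $m'<m$. For $m=0$ this holds with $\eta=\delta^{1/4}$. Taylor's formula and (17) give

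$$|\tau|^m\,\mathsf m_\tau(\Xi_m)=O(\eta+|\tau|^{m+1})\qquad(|\tau|\le1).$$

Apply (18) with $\tau_0=\eta^{1/(m+1)}$ to obtain

$$\mathsf n(\Xi_m)^2=O\big(d^{m+1}\eta^{1/(m+1)}\big).$$

The induction continues with $\eta$ replaced by $\min\{1,(d^{m+1}\eta^{1/(m+1)})^{1/2}\}$, which is at least $\eta$.

Since $E$ is finite dimensional, (11) gives an $m_*$ with $\bigcap_{m\le m_*}\ker\Xi_m=E_*$. Thus $1-\Pi_*$ is bounded by a constant times $\sum_{m\le m_*}\Xi_m^*\Xi_m$. After $m_*+1$ inductive steps we obtain $a_1,a_2>0$, depending only on the channels, such that

$$\frac1n\sum_j\|(1-\Pi_*)\phi_j\|^2=O(d^{a_1}\delta^{a_2}).\tag{19}$$

**Step 6: Conclusion.** Average (12) over the rounds, and use (15) and (19):

$$\eta_0\le3\delta+O(d^{a_1}\delta^{a_2}).$$

This is false when $\delta=cd^{-k}$ with $k=a_1/a_2$ and $c$ sufficiently small. For this $\delta$, assumption (15) is impossible. Hence (5) gives

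$$\mathbb E_0[w^{2x}]\le\big(e^{n(D_*-\delta)}\,\mathbb E_1[w]\big)^{2x}\qquad\text{for every }w>0 .$$

Let $w$ decrease to the indicator of $\mathcal E$, and recall that $2x=c'\delta^2$. This proves (6). Its right side is concave in $\mathbb P_1(\mathcal E)$, so the bound survives averaging over independent randomness. ∎

## 5 Conclusion and Discussion

For channels with finite max-divergences in both directions, we have determined up to a constant factor the quantum memory needed to approach the optimal sequential exponents. Either the memoryless tests of [1] are already optimal, or accuracy $\delta$ costs $\Theta(\log(1/\delta))$ qubits. Repeated instruments thus cannot reach the regularized relative entropies with any fixed memory, unless no memory was needed.

The exact power of $d$ remains open. Our achievability exponent is the same for all channels, while the converse exponent $k$ depends on the pair through the number of Taylor coefficients needed in Step 5. We do not know whether a single $k$ works for all pairs. Our proof also uses the invertibility of $\Lambda$, so it does not cover pairs for which only one max-divergence is finite.
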